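# Distributed Approximation of Constraint Problems: Locality Thresholds and a Trichotomy for Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a minimization problem specified by a fixed finite set of labels and a fixed finite set of hard or soft constraint types. We ask how many rounds of the LOCAL model, with private randomness, are needed for a given constant approximation ratio in expectation. For every such problem in which single variables can be pinned to labels, we prove the following alternative. Either every ratio takes $\Theta(n)$ rounds, or there is a finite threshold $\rho$ such that ratios above $\rho$ take $O(\log\Delta)$ rounds and ratios strictly between $1$ and $\rho$ take $\Theta(\log n)$ rounds. Here $n$ is the network size and $\Delta$ is the maximum degree. The threshold is the best ratio of an *independent* rounding of the basic linear program, and it can exceed the integrality gap.

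For monotone covering problems with linear cost, we obtain a trichotomy with two explicit thresholds. Every constant ratio $\alpha>1$ other than $\rho$ has locality $O(1)$, $\Theta(\log\Delta/\log\log\Delta)$, or $\Theta(\log n)$. Thus the round complexity that Even, Ghaffari, and Medina [DISC'18] attained for set cover is the only intermediate one at these ratios. We also show that $(2-\varepsilon)$-approximate vertex cover needs $\Omega(\log n)$ rounds even on 2-colored graphs of constant degree.

**Keywords and phrases** Distributed Algorithms, Approximation Algorithms, Valued Constraint Satisfaction, Covering, Locality

## 1 Introduction and Related Work

Even, Ghaffari, and Medina [10] showed that set cover with constant frequency $f$ has an $f(1+\varepsilon)$-approximation in $O(\log\Delta/\log\log\Delta)$ rounds, which is optimal. They expressed the hope that their primal-dual dynamics would help with many other optimization problems. This raises a general question: which problems, and which ratios, can be handled with such locality? We answer it, up to one boundary ratio, for covering problems over a finite set of labels. For general valued constraint problems with pins, we determine which ratios can be reached in time independent of $n$, again up to one boundary ratio.

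### 1.1 Background

**Valued Constraint Problems.** A *language* $\Gamma$ over a finite label set $D$ is a finite set of cost functions $\phi:D^r\to[0,\infty]$. An instance has variables and constraints. Each constraint $c$ applies some $\phi_c\in\Gamma$ to a tuple of distinct variables, its *scope*, and has a weight $w_c>0$. The goal is a labeling $a$ minimizing $\mathrm{cost}(a)=\sum_c w_c\phi_c(a)$. We are promised that the optimum, $\mathrm{opt}$, is finite. The language *has pins* if, for each label, it contains a unary function that vanishes at that label only.

**Covering Problems.** A *covering problem* is given by a finite set $D$ of nonnegative rationals and finitely many nonempty relations $R\subseteq D^r$, each closed under increasing a coordinate. An instance imposes such relations on tuples of distinct variables. The goal is to minimize $\sum_v w_va_v$, for given weights $w_v\ge0$. Examples are set cover and multicover with bounded frequency, and covering integer programs with bounded rows, coefficients, and variable ranges.

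**Distributed Formulation.** There is a processor for every variable and every constraint, and each constraint is linked to its variables. Processors have private random bits. An *$\alpha$-approximation algorithm* has expected cost at most $\alpha\cdot\mathrm{opt}$, so its output is feasible with probability one. The language and the ratio are constants throughout.

### 1.2 Our Results

Two notions, defined in Section 2.1, govern the classification. A language is *gluable* if any two solutions can be joined across a boundary of constant width, without creating cost where neither had any. The *threshold* $\rho(\Gamma)$ is the best ratio of a rule that rounds each variable of the basic LP independently, using only that variable's own fractional value.

► **Theorem 1.** *Let $\Gamma$ be a language and let $\alpha>1$. In the LOCAL model with private randomness:*

1. *If $\Gamma$ is gluable, then $\rho(\Gamma)<\infty$. For $\alpha>\rho(\Gamma)$, an $\alpha$-approximation takes $O(\log\Delta)$ rounds, regardless of $n$ and the weights.*
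2. *If $\Gamma$ is gluable and $\alpha<\rho(\Gamma)$, an $\alpha$-approximation takes $\Theta(\log n)$ rounds.*
3. *If $\Gamma$ has pins and is not gluable, an $\alpha$-approximation takes $\Theta(n)$ rounds.*

*Both lower bounds hold for a constant $\Delta$ that depends on $\Gamma$ and $\alpha$. The one in part 2 uses unit weights and holds for every language, gluable or not.*

For a covering relation $R$, let $\ell^R$ be its coordinatewise minimum. Define
$$\rho=\min\{\alpha\ge1:\ \forall R\ \ \forall p\in\mathrm{conv}(R)\ \ \exists a\in R:\ a\le\alpha p\},$$
$$\sigma=\min\{\alpha\ge1:\ \forall R\ \ \exists a\in R:\ a\le\alpha\,\ell^R\},$$
where $\min\emptyset=\infty$. We always have $\rho\le\sigma$.

► **Theorem 2.** *For every covering problem and every $\alpha>1$, the round complexity of $\alpha$-approximation in LOCAL with private randomness is*

1. *$O(1)$ if $\alpha\ge\sigma$;*
2. *$\Theta(\log\Delta/\log\log\Delta)$ if $\rho<\alpha<\sigma$, where the lower bound assumes $n\ge 2^{\log^2\Delta}$;*
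3. *$\Theta(\log n)$ if $\alpha<\rho$.*

*The algorithms in parts 1 and 2 are deterministic and use no identifiers. For integer weights at most $W$, their messages have $O(\log(\Delta W))$ bits.*

Set cover with frequency $f\ge2$ has $\rho=f$ and $\sigma=\infty$. If every element needs $k<f$ of its $f$ sets, then $\rho=f-k+1$ and $\sigma=\infty$. If labels are $1$ or $2$ and every edge of a graph needs an endpoint labeled $2$, then $\rho=4/3$ and $\sigma=2$, so all three regimes occur.

► **Corollary 3.** *For constants $f\ge2$ and $\varepsilon>0$, an $(f-\varepsilon)$-approximation of unweighted vertex cover in $f$-partite $f$-uniform hypergraphs needs $\Omega(\log n)$ rounds with private randomness. This holds for some constant maximum degree, even when every vertex knows its part.*

For $f=2$ the LP is integral, so the distributed threshold can differ from the integrality gap.

### 1.3 The Main Related Work and Comparison of Techniques

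**Distributed Covering.** Kuhn, Moscibroda, and Wattenhofer [19] proved the $\Omega(\log\Delta/\log\log\Delta)$ lower bound for vertex cover. It was matched for vertex cover in [1], for set cover in [10], and for weighted set cover by Ben-Basat, Even, Kawarabayashi, and Schwartzman [2], who also treat covering integer programs. Koufogiannakis and Young [17] handle general monotone covering in polylogarithmic time. The ratios in these algorithms are governed by the arity, which can be much larger than $\rho$.

**Logarithmic Lower Bounds.** An argument of Trevisan [23] gives $\Omega(\log n)$ for $(2-\varepsilon)$-approximate vertex cover. It relies on an integrality gap. For 2-colored graphs, where there is no gap, Göös and Suomela [16] proved $\Omega(\log n)$ for ratio $1+\delta$, with some small $\delta>0$, already at degree 3. They change the input gradually until the algorithm is caught between two solutions. Corollary 3 reaches the optimal ratio, at a larger constant degree.

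**Thresholds in Other Models.** Under the Unique Games Conjecture, integrality gaps determine polynomial-time approximability, both for maximum constraint satisfaction [24] and for covering problems [20]. Yoshida [26] proved an unconditional analogue for constant-query algorithms, using the basic LP. His algorithm, following [25], chooses a rounding rule after sampling the whole instance. Processors with private coins cannot make such a common choice.

**Our Method, in Brief.** The $\Omega(\log n)$ bound extracts a rounding rule from an arbitrary fast algorithm. On random instances with a given mixture of constraint types, the algorithm behaves like an independent rounding rule that is good *on average over the mixture*. By locality, this rule varies continuously with the mixture. Brouwer's theorem then gives a mixture supported on the constraint types where its own rule is worst. That rule is therefore good for every type. This is a multidimensional form of the continuity argument of [16].

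For the upper bounds, we show that bounded-frequency set cover yields a constant-factor solution for *every* gluable language. We improve this solution to a nearly optimal fractional one by Frank–Wolfe descent [13], and then restore exact feasibility locally. For covering problems, a constant number of gradient steps [27] suffices, each guided by one run of the primal-dual dynamics.

### 1.4 Other Related Work

Gap theorems are well known for locally checkable labelings; see, e.g., [6]. For approximation, Boudier et al. [3] classify local optimization problems on directed cycles, and Göös, Hirvonen, and Suomela [15] treat deterministic constant-time algorithms on bounded-degree graphs. Packing and covering LPs are solved locally in [18], and the corresponding integer programs in polylogarithmic time in [5, 14]. Locality lower bounds from label cover appear in [12].

Gluability comes from the characterization of finite duality by Larose, Loten, and Tardif [21]; see [4] for its relation to mixing. Claim 9 adapts arguments of [11, 21]. Rounding the basic LP by symmetric operations is studied in [8]. Section 5.2 extends the cluster trees of [7, 19] to arbitrary covering relations.

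## 2 Problem Definition and Model of Computation

### 2.1 Preliminaries

Let $q=|D|\ge2$, and let $f$ be the largest arity. The *basic relations* of $\Gamma$ are $\mathrm{Fin}(\phi)=\{a:\phi(a)<\infty\}$ and $\mathrm{Zero}(\phi)=\{a:\phi(a)=0\}$, for $\phi\in\Gamma$. An integer vector is *smooth* if any two of its entries differ by at most one.

► **Definition 4.** $\Gamma$ is *gluable* if there are maps $h_0,\dots,h_L:D^2\to D$, with $h_0(a,b)=a$ and $h_L(a,b)=b$, such that for every basic relation $R$, all tuples $a,b\in R$, and every smooth $j\in\{0,\dots,L\}^r$,
$$h_j(a,b):=\big(h_{j_1}(a_1,b_1),\dots,h_{j_r}(a_r,b_r)\big)\in R .$$

This asks for a path between the two projections in a finite graph, so it is decidable. For example, a language whose non-unary functions are positive and finite is gluable with $L=1$. Minimum $s$–$t$ cut is not gluable.

Let $C$ be the ratio between the largest and the smallest positive finite value in $\Gamma$, or $1$ if there is none. For a gluable language, all $\phi\in\Gamma$, all tuples $a,b$, and all smooth $j$, we have
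$$\phi(h_j(a,b))\le C\big(\phi(a)+\phi(b)\big).\tag{1}$$

A *fractional labeling* $x$ gives each variable a distribution $x_v$ on $D$. Let $\bar\phi(x_1,\dots,x_r)$ be the minimum of $\mathbb E_\mu\phi$ over distributions $\mu$ on $D^r$ whose marginals $\mu_i$ equal $x_i$. The basic LP minimizes the convex function $\mathrm{lp}(x)=\sum_cw_c\bar\phi_c(x)$.

► **Definition 5.** A *test* is a pair $(\phi,\mu)$, where $\phi\in\Gamma$ and $\mu$ is a distribution on $\mathrm{Fin}(\phi)$ with rational probabilities. An *$\alpha$-rounding* is a map $g$ from rational distributions on $D$ to distributions on $D$ such that every test satisfies
$$\mathbb E_{a\sim g(\mu_1)\times\dots\times g(\mu_r)}\,\phi(a)\le\alpha\,\mathbb E_\mu\phi .$$
The threshold $\rho(\Gamma)$ is the infimum of the $\alpha\ge1$ for which an $\alpha$-rounding exists.

### 2.2 The Network

Distances, balls, and girth refer to the bipartite network of variables and constraints. A constraint knows its function, its weight, and the position of each neighbor. All nodes know an upper bound $n$ on the number of nodes, and an upper bound $\Delta\le n$ on the number of constraints per variable. Identifiers are distinct elements of $[n]$. Local computation is unrestricted, and so is message length unless stated otherwise.

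In lower bounds we choose identifiers uniformly at random. After increasing $t$ by one, we may view the output of a $t$-round algorithm as a function of the radius-$t$ ball, with its identifiers and random bits. Isomorphic balls then give identically distributed outputs.

### 2.3 Two Tools

A *pattern* consists of a finite set $T$ of types and $m$ *kinds*. Kind $j$ is a tuple $\tau_j$ of at most $f$ types. The following is a standard random construction; compare [11].

► **Lemma 6 (Blow-up).** *Fix a pattern and $\xi>0$. For every large enough integer $d$ there are $\Delta_0$ and $c_0>0$ such that, for all large $N$, some instance $H$ on the variables $T\times[N]$ has these properties.*

- *It has at most $dN$ constraints of each kind $j$, with scopes of types $\tau_j$.*
- *Its degree is at most $\Delta_0$ and its girth is at least $c_0\log N$.*
- *For every $j$ and all sets $U_i\subseteq\{\tau_j(i)\}\times[N]$, at least $dN\big(\prod_i\frac{|U_i|}{N}-\xi\big)$ constraints of kind $j$ have their scope in $\prod_iU_i$.*

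**Proof.** Draw $dN$ independent uniform scopes of each kind. By Hoeffding's inequality, one choice of $j$ and $(U_i)$ violates the last property, with $\xi/2$ in place of $\xi$, with probability at most $e^{-\xi^2dN/2}$. There are at most $m2^{fN}$ choices, so for large $d$ none is violated with probability $1-o(1)$.

Degrees have bounded second moment. Hence the expected number of constraints at variables of degree above $\Delta_0$ is $O(N/\Delta_0)$. The expected number of cycles of length $2h$ is at most $(mdf^2)^h$, where $h=1$ counts repeated variables. Take $\Delta_0$ large and $c_0$ small. With probability at least $1/2$, deleting at most $\xi dN/2$ constraints removes all large degrees and short cycles. ◀

► **Lemma 7 (Concentration).** *Let $U$ be a set of variables in a fixed network. Suppose that each $u\in U$ has at most $b$ nodes within distance $t$, and at most $b'$ members of $U$ within distance $2t$. Run a $t$-round algorithm, possibly after deleting constraints independently at random. Then the fraction of $U$ whose output lies in a given set has variance at most $b'/|U|+b^2/n$.*

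**Proof.** Take two members of $U$ with disjoint balls. The random bits and deletions in these balls are independent. The identifiers are distributed as two independent random injections, conditioned on having disjoint images. This event has probability at least $1-b^2/n$, so the two indicators have covariance at most $b^2/n$. All other pairs contribute at most $b'/|U|$ to the variance. ◀

## 3 Algorithm Description

### 3.1 The Primal-Dual Subroutine

Both algorithms use a weighted form of the dynamics of [10], which is essentially due to [2].

► **Lemma 8.** *Consider a hypergraph with nonempty edges, constant rank $F$, degree at most $\Delta'$, and vertex weights $w_v\ge0$. In $O(\log\Delta'/\log\log\Delta')$ deterministic rounds, one can find a vertex cover $S$ and numbers $y_e\ge0$ such that $\sum_{e\ni v}y_e\le w_v$ for all $v$, and $w(S)\le2F\sum_ey_e$.*

**Proof.** Let $K=1+\lceil\sqrt{\log\Delta'}\rceil$. Start with $y_e=0$ and increments $b_e=\min_{v\in e}w_v/(2\Delta')$. In each iteration, every uncovered edge adds $b_e$ to $y_e$. Write $b[v]$ for the total just added at $v$. A vertex joins $S$ once $\sum_{e\ni v}y_e\ge w_v/2$. An edge that remains uncovered multiplies $b_e$ by $K$ if $b[v]\le w_v/(2K)$ for all $v\in e$.

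Inductively $b[v]\le w_v/2$, so no load exceeds $w_v$. The joining rule gives the bound on $w(S)$. An increment is multiplied at most $\log_K\Delta'$ times. A vertex prevents multiplication at most $K$ times before it joins $S$. Hence every edge is covered within $\log_K\Delta'+FK+1$ iterations. ◀

### 3.2 The Algorithm for Gluable Languages (GEN)

Fix $\varepsilon\in(0,1)$ and put $k=\lceil C/\varepsilon\rceil$. Two constraints are *near* if their distance is at most $2kL$. Let $\theta_o=(fq)^{oL+1}\delta$, where $\delta>0$ is a rational constant with $C\theta_k\le\varepsilon$.

The algorithm first computes a labeling $s$, the *anchor*, with $\mathrm{cost}(s)\le A\cdot\mathrm{opt}$ for a constant $A=A(\Gamma)$. Two operations move a fractional labeling toward the anchor.

**Softening.** Given $x_v$, draw $o$ uniformly from $\{0,\dots,k-1\}$. Then draw $(X,J)\in D\times\{0,\dots,L\}$ with $X\sim x_v$ and
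$$\Pr[X=a,\ J\ge j]=\min\{x_v(a),\,(fq)^{L-j}\theta_o\}\qquad(1\le j\le L).$$
The softened distribution $\tilde x_v$ is the law of $h_J(X,s_v)$.

**Gluing along a set $B$ of constraints.** The *depth* of $v$ is $(\mathrm{dist}(v,B)-1)/2$. For $o\in\{0,\dots,k-1\}$, let the *level* $j_o(v)$ be $(o+1)L-\mathrm{depth}(v)$, clipped to $[0,L]$. Let $x_v^o$ be the law of $h_{j_o(v)}(X,s_v)$, where $X\sim x_v$.

The main loop maintains $z=(x,\mu)$, where $x$ is a fractional labeling and each $\mu_c$ is a distribution on $\mathrm{Fin}(\phi_c)$. For $\iota=(c,i,a)$, with $v$ the $i$-th variable of $c$, the *discrepancy* is $d_\iota=\mu_{c,i}(a)-x_v(a)$. Define
$$m_c=C\sum_{c'\text{ near }c}w_{c'}\phi_{c'}(s),\qquad p_\iota=m_c\,e^{\lambda(d_\iota-\delta)},\qquad \Phi(z)=\sum_cw_c\,\mathbb E_{\mu_c}\phi_c+\sum_\iota p_\iota .$$
Here $\lambda=O(\log\Delta)$ is an integer with $\lambda\ge4/\delta$ and $2\lambda fq\,e^{-\lambda\delta/2}CA(f\Delta)^{kL}\le\varepsilon$. The step size is $\gamma=\delta/(16\lambda)$.

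---

**GEN**

1. Compute the anchor $s$ (Claim 10), and let $z$ be the integral point given by $s$.
2. Repeat $\lceil\gamma^{-1}\ln(A/\varepsilon)\rceil$ times: let $\hat z$ be a vertex of the product of simplices that minimizes $\langle\nabla\Phi(z),\hat z\rangle$, and set $z\leftarrow(1-\gamma)z+\gamma\hat z$.
3. Let $B$ be the set of constraints with some discrepancy above $\delta$. Soften $x$, glue along $B$, and let $x'$ be the average of the $k$ results.
4. Each variable $v$ draws its label independently from $g(x'_v)$, where $g$ is a fixed $(\rho(\Gamma)+\varepsilon)$-rounding.

---

The minimization in Step 2 splits over the nodes, so an iteration takes $O(1)$ rounds. For a given $\Delta$, only finitely many distributions $x'_v$ can occur, and all are rational. A finite table of $g$ therefore suffices.

### 3.3 The Algorithm for Covering Problems (COV)

Scale $D$ so that $\max D=1$, and let $d_+$ be the least positive label. For this algorithm, fix a rational $\delta$ with $0<\delta\le\varepsilon d_+/\rho$, and set
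$$P=4f/\delta,\qquad \eta=\delta/(2P),\qquad T=\lceil1/(\eta\varepsilon)\rceil .$$

For a constraint $c$ and a nonempty subset $J$ of its scope, project the relation of $c$ to $J$. Let $K_{c,J}\subseteq\mathbb R^J$ be the set of points that dominate a point in the convex hull of this projection. It is an upward-closed polyhedron. It is thus defined by finitely many rational inequalities $\langle\nu,p\rangle\ge\beta$ with $\nu\ge0$ and $\|\nu\|_1=1$.

---

**COV.** Start with the real vector $x^1=0$. For $t=1,\dots,T$:

1. For each pair $e=(c,J)$ with $x^t_J+\delta\mathbf 1\notin K_{c,J}$, create a hyperedge on $J$. Let $\nu_e$ be the normal of a violated inequality.
2. Apply Lemma 8 to these hyperedges, obtaining $S_t$ and $y$.
3. Let $u_v=\sum_{e\ni v}y_e\nu_{e,v}/w_v$, or $u_v=0$ if $w_v=0$. Set $x^{t+1}_v=\max\{0,\ x_v^t+\eta(Pu_v-1)\}$.

Let $\bar x=\frac1T\sum_{t\le T}(x^t+\mathbf 1_{S_t})$. Variable $v$ outputs the largest label that is at most $\rho\bar x_v/(1-\varepsilon)$. A variable in no constraint outputs $\min D$.

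---

## 4 Analysis

In Sections 4.1 and 4.2 the language is gluable.

### 4.1 The Anchor

Consider an instance whose constraints are basic relations. *Propagation* starts with the lists $\Lambda_0(v)=D$. It keeps $a\in\Lambda_j(v)$ in $\Lambda_{j+1}(v)$ if every constraint at $v$ has a satisfying tuple that gives $v$ the label $a$ and takes all its entries from the lists $\Lambda_j$. The labels of a solution are never removed. Adding constraints can only shrink the lists.

► **Claim 9.** *There is a map $\pi$ with the following property. In any such instance in which all lists $\Lambda_{L+1}(v)$ are nonempty, the labeling $v\mapsto\pi(\Lambda_0(v),\dots,\Lambda_{L+1}(v))$ satisfies every constraint.*

**Proof.** Form a pattern whose types are the chains $D=\Lambda_0\supseteq\dots\supseteq\Lambda_{L+1}\ne\emptyset$. Include a kind for each basic relation $R$ and each tuple of chains $(\Lambda^1,\dots,\Lambda^r)$ such that, for all $i$ and $j\le L$, every $a\in\Lambda^i_{j+1}$ is the $i$-th entry of a tuple in $R\cap\prod_h\Lambda_j^h$. Every constraint of an instance as in the claim is of one of these kinds. Let $H$ be a blow-up with $\xi<q^{-f}$ and girth above $4L+3$.

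We show that $H$ is satisfiable. Otherwise, let $K$ be a minimal unsatisfiable set of constraints, and let $c\in K$. Suppose that some $c'\in K$ is at distance more than $2L$ from $c$. Take labelings $a$ and $b$ satisfying $K\setminus\{c\}$ and $K\setminus\{c'\}$, respectively. Label $v$ by $h_{j(v)}(a_v,b_v)$, where
$$j(v)=\max\{0,\ L-(\mathrm{dist}(v,c)-1)/2\}.$$
This labeling equals $b$ on $c$ and $a$ on $c'$. It satisfies the rest of $K$ by Definition 4, a contradiction.

So $K$ lies within distance $2L$ of $c$, where $H$ is a tree. Satisfy $c$ from the lists $\Lambda_L$ and proceed outward. A constraint at distance $2h$ has one labeled variable, whose label is in $\Lambda_{L+1-h}$. It can therefore be completed from the lists $\Lambda_{L-h}$. This satisfies $K$, again a contradiction.

Fix a solution of $H$, and let $\pi$ map each type to a most frequent label on it. Since $\xi<q^{-f}$, each kind has a constraint all of whose variables carry these labels. Hence $\pi$ satisfies every kind. ◀

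► **Claim 10.** *An anchor can be computed deterministically in $O(\log\Delta/\log\log\Delta)$ rounds.*

**Proof.** Let $F_0=0$ and $F_{j+1}=q(1+fF_j)$. In any propagation, some set of at most $F_j$ constraints within distance $2j$ of $v$ already produces the list $\Lambda_j(v)$. This follows by induction: for each missing label, take a constraint that refutes it, together with the sets for that constraint's variables. Put $F=F_{L+1}$.

For a set $K$ of constraints of the input, let $I_K$ impose $\mathrm{Zero}(\phi_c)$ on each $c\in K$, and $\mathrm{Fin}(\phi_c)$ on all other constraints. A *conflict* is a pair $(v,K)$ such that $|K|\le F$, the set $K$ lies within distance $2L+2$ of $v$, and $\Lambda_{L+1}(v)=\emptyset$ in $I_K$. Let $O$ be the set of constraints on which a fixed optimal labeling has positive cost. Then $O$ meets every conflict, since otherwise that labeling would satisfy $I_K$.

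View the conflicts as hyperedges on the constraints. This hypergraph has rank at most $F$ and degree $\Delta^{O(1)}$, and it can be simulated with constant overhead. Lemma 8 gives a cover $S$ with $w(S)\le2F\sum_ey_e\le2Fw(O)$.

Let $\bar S$ be the complement of $S$. No list $\Lambda_{L+1}(v)$ is empty in $I_{\bar S}$, because by the first paragraph an empty list would yield a conflict disjoint from $S$. Claim 9 now gives a solution $s$ of $I_{\bar S}$ in $O(1)$ rounds. Its cost is finite and vanishes outside $S$, so $\mathrm{cost}(s)\le2FC\cdot\mathrm{opt}$. ◀

### 4.2 Approximation Ratio of GEN

► **Claim 11.** *After Step 2, $\Phi(z)\le(1+2\varepsilon)\,\mathrm{opt}$.*

**Proof.** A constraint is near at most $(f\Delta)^{kL}$ constraints. So the choice of $\lambda$ gives
$$2\lambda\sum_{\iota=(c,i,a)} m_c\,e^{-\lambda\delta/2}\le\varepsilon\,\mathrm{opt}.\tag{2}$$
Let $z^*$ be the integral point of an optimal labeling. Discrepancies are linear in $z$ and vanish at $z^*$. Therefore
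$$\langle\nabla\Phi(z),\hat z-z\rangle\le\langle\nabla\Phi(z),z^*-z\rangle=\mathrm{opt}-\Phi(z)+\sum_\iota p_\iota(1-\lambda d_\iota).$$
A step changes each $\lambda d_\iota$ by at most $2\gamma\lambda\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. So the next point $z'$ satisfies
$$\Phi(z')\le(1-\gamma)\Phi(z)+\gamma\,\mathrm{opt}+\gamma\sum_\iota p_\iota\big(1-\lambda d_\iota+4\gamma\lambda^2\big).$$
The last bracket is at most $\lambda(\delta/2-d_\iota)$, which is nonpositive when $d_\iota\ge\delta/2$. Otherwise it is at most $2\lambda$, and $p_\iota\le m_ce^{-\lambda\delta/2}$. By (2), the sum is at most $\varepsilon\,\mathrm{opt}$. Hence
$$\Phi(z')-(1+\varepsilon)\mathrm{opt}\le(1-\gamma)\big(\Phi(z)-(1+\varepsilon)\mathrm{opt}\big).$$
Initially $\Phi\le(A+\varepsilon)\mathrm{opt}$, again by (2). The claim follows. ◀

Even a tiny discrepancy can make $\bar\phi_c(x)$ infinite. Softening repairs all small discrepancies at once, without communication.

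► **Claim 12.** *If all discrepancies of $c$ are at most $\delta$, then $\bar\phi_c(\tilde x)\le(1+\varepsilon)\mathbb E_{\mu_c}\phi_c+\varepsilon\phi_c(s)$.*

**Proof.** Number the variables of $c$ by $1,\dots,r$. The distributions $\mu_{c,i}$ and $x_i$ have total variation distance at most $q\delta$. So there is a random tuple $X$ with marginals $x_i$ that equals a sample of $\mu_c$, except with probability at most $fq\delta=\theta_0$. Realize $X$ on the probability space $[0,1]$ so that $Y=\phi_c(X)$ is non-increasing. Then
$$\int_{\theta_0}^1Y\le\mathbb E_{\mu_c}\phi_c .\tag{3}$$

Fix $o$, and let $\tau_j=(fq)^{L-j}\theta_o$ and $E_L=[0,\theta_o]$. For $j=L,\dots,1$, suppose that $\Pr[E_j]\le\tau_j$. For each $i$, choose an event $E_{i,j}\supseteq E_j$ such that
$$\Pr[E_{i,j},\ X_i=a]=\min\{x_i(a),\tau_j\}\quad\text{for every }a .$$
Set $E_{j-1}=\bigcup_iE_{i,j}$. Then $\Pr[E_{j-1}]\le fq\,\tau_j=\tau_{j-1}$, so the construction continues.

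Let $J_i$ count the events $E_{i,1},\dots,E_{i,L}$ that occur. Since $E_j\subseteq E_{i,j}\subseteq E_{j-1}$, the vector $J$ is smooth, and each $(X_i,J_i)$ has the law prescribed by softening. Thus $Z=h_J(X,s)$, averaged over $o$, has marginals $\tilde x_i$.

On $E_L$ we have $Z=s$, and outside $E_0$ we have $Z=X$. The remaining set $E_0\setminus E_L$ lies in $(\theta_o,1]$ and has measure at most $\theta_{o+1}-\theta_o$. By (1) and the monotonicity of $Y$,
$$\mathbb E\,\phi_c(Z)\le\int_{\theta_0}^1Y+C\int_{\theta_o}^{\theta_{o+1}}Y+C\theta_k\,\phi_c(s).$$
Average over $o$, and use (3), $C/k\le\varepsilon$, and $C\theta_k\le\varepsilon$. ◀

► **Claim 13.** *For every fractional labeling $x$ and every set $B$, gluing gives*
$$\frac1k\sum_o\mathrm{lp}(x^o)\le(1+\varepsilon)\sum_{c\notin B}w_c\bar\phi_c(x)+C\sum_{c\text{ near }B}w_c\phi_c(s).$$
*Each $x^o$ equals $s$ on the scopes of $B$, and it is integral if $x$ is.*

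**Proof.** Variables in the scopes of $B$ always have level $L$. Variables of a constraint that is not near $B$ always have level $0$. Consider any other constraint $c$. Its depths form a smooth vector, and so do its levels.

If the levels are neither all $0$ nor all $L$, then the least depth is below $(o+1)L$ and the largest is above $oL$. This happens for at most one $o$. For that $o$, inequality (1) gives $\bar\phi_c(x^o)\le C(\bar\phi_c(x)+\phi_c(s))$. For every other $o$, the value is $\bar\phi_c(x)$ or $\phi_c(s)$. Averaging gives the bound. ◀

► **Claim 14.** $\mathrm{lp}(x')\le\big((1+\varepsilon)^2(1+2\varepsilon)+2\varepsilon A\big)\,\mathrm{opt}$.

**Proof.** Apply convexity, then Claim 13 to $\tilde x$, and then Claim 12. This gives
$$\mathrm{lp}(x')\le(1+\varepsilon)^2\sum_cw_c\mathbb E_{\mu_c}\phi_c+2\varepsilon\,\mathrm{cost}(s)+\sum_{c\in B}m_c .$$
Each $c\in B$ has a penalty $p_\iota\ge m_c$. So the first and last terms total at most $(1+\varepsilon)^2\Phi(z)$, and Claim 11 applies. ◀

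The same tools give an approximation scheme in logarithmic time.

► **Claim 15.** *A $(1+\varepsilon+\varepsilon CA)$-approximation can be computed in $O(\log n)$ rounds.*

**Proof.** We use exponential-shift clustering [22], with shifts capped at $O(\log n)$. For constants $r$ and $\varepsilon$, it takes $O(\log n)$ rounds and partitions the network into clusters of diameter $O(\log n)$. Each ball of radius $r$ lies in a single cluster with probability at least $1-\varepsilon$. Take $r=2kL+1$.

Let $B$ consist of the constraints that have a variable in another cluster. Fix the variables in their scopes to $s$. The remaining problem splits over the clusters, and each cluster solves its part optimally. The result is at least as good as every $x^o$ obtained by gluing an optimal labeling along $B$. A constraint is near $B$ with probability at most $\varepsilon$, so Claim 13 gives the bound. ◀

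### 4.3 Approximation Ratio of COV

► **Claim 16.** *COV outputs a feasible labeling of cost at most $\rho\,\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{opt}$.*

**Proof.** *Feasibility.* Fix a constraint $c$ with relation $R$, and let $J$ be the part of its scope outside $S_t$. Since $S_t$ is a cover, either $J$ is empty or $x_J^t+\delta\mathbf 1\in K_{c,J}$. As $R$ is upward closed, $x^t+\mathbf 1_{S_t}+\delta\mathbf 1$ dominates a point of $\mathrm{conv}(R)$ on the scope. By averaging, so does $\bar x+\delta\mathbf 1$.

By the definition of $\rho$, some $a\in R$ has $a_v\le\rho(\bar x_v+\delta)$ throughout the scope. Each $a_v$ is either $0$ or at least $d_+$, and $\rho\delta\le\varepsilon d_+$. So $(1-\varepsilon)a_v\le\rho\bar x_v$. The output is therefore well defined and dominates $a$.

*Cost.* Let $x^*$ be an optimal labeling, and let $\Psi_t=\sum_vw_v(x^t_v-x^*_v)^2$. The update projects onto $[0,\infty)$, so for every $v$,
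$$\eta(1-Pu_v)(x_v^{t+1}-x_v^*)\le(x_v^t-x_v^{t+1})(x_v^{t+1}-x_v^*)\le\tfrac12\big[(x_v^t-x_v^*)^2-(x_v^{t+1}-x_v^*)^2\big].$$
Multiplying by $w_v/\eta$ and summing over $v$ gives
$$\langle w,x^{t+1}\rangle-\mathrm{opt}+P\sum_ey_e\langle\nu_e,x^*-x^{t+1}\rangle\le\frac{\Psi_t-\Psi_{t+1}}{2\eta}.$$
The inequality defining $\nu_e$ holds at $x^*$ and fails at $x^t+\delta\mathbf 1$. Hence $\langle\nu_e,x^*-x^t\rangle\ge\delta$. Also $u_v\le1$, so $x_v^{t+1}\le x_v^t+\delta/2$. The third term on the left is thus at least $2f\sum_ey_e\ge w(S_t)$.

Sum over $t$, using $x^1=0$ and $\Psi_1\le\mathrm{opt}$. This yields $\langle w,\bar x\rangle\le(1+\frac1{2\eta T})\mathrm{opt}\le(1+\varepsilon)\mathrm{opt}$. ◀

## 5 Lower Bounds

### 5.1 A Fast Algorithm Yields a Rounding

► **Theorem 17.** *Let $\Gamma$ be any language and let $1\le\alpha<\rho(\Gamma)$. Then $\alpha$-approximation needs $\Omega(\log n)$ rounds on unit-weight instances of some constant degree.*

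**Proof.** *Finitely many tests.* The maps $g$ of Definition 5 form a compact space in the product topology. For a test $(\phi,\mu)$ and an integer $M\ge1$, consider the open set of maps with
$$\mathbb E_{g(\mu_1)\times\dots\times g(\mu_r)}\min\{\phi,M\}>\alpha\,\mathbb E_\mu\phi+1/M .$$
These sets grow with $M$. They cover the space, since no $\alpha$-rounding exists. Take a finite subcover, with tests $(\phi_j,\mu^j)$ for $j\in[m]$ and a common $M$. Write $v_j(g)$ for the left-hand side for test $j$, and let $b_j=\mathbb E_{\mu^j}\phi_j$. Then
$$\max_j\big(v_j(g)-\alpha b_j\big)>1/M\quad\text{for every }g.\tag{4}$$
Only the values of $g$ on the finite set $T$ of marginals of these tests matter.

*The instances.* Use $T$ as the types of a pattern, in which kind $j$ has the function $\phi_j$ and the types $(\mu^j_1,\dots,\mu^j_r)$. Choose $\xi$ with $(Mq^f+1)\xi\le1/(2M)$. Let $H$ be a blow-up, with $d$ so large that $2\xi^2d/(mM^2)>|T|\ln q$. Let $Q$ be a common denominator of the $\mu^j$, and take $N=\lfloor n/(Q(|T|+md))\rfloor$.

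Suppose that an $\alpha$-approximation algorithm runs in $t\le c_1\log n$ rounds. For small enough $c_1>0$ and large $n$, the girth of $H$ exceeds $2t+3$, and its balls of radius $2t$ have at most $n^{1/3}$ nodes.

For a probability vector $\lambda$ on $[m]$, form $I_\lambda$ by keeping each constraint of kind $j$ independently with probability $\lambda_j$. Run the algorithm on $I_\lambda$. For $x\in T$, let $g_\lambda(x)$ be the expected empirical distribution of outputs on the variables of type $x$. This is a polynomial in $\lambda$, so it is continuous.

*The cost is small.* Fix an outcome $I$ of $I_\lambda$. Replace each variable of type $x$ by $Q$ copies, $Qx(a)$ of which are marked with the label $a$. Replace each constraint of kind $j$ by $Q$ copies, $Q\mu^j(a)$ of which are marked with the tuple $a$. For each link of $I$, match the copies of its endpoints consistently with the marks.

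The result is a $Q$-fold lift of $I$ with at most $n$ nodes. The marks form a labeling that pays $Qb_j$ for each constraint of $I$ of kind $j$. The ball of radius $t+1$ around a constraint of $I$ is a tree, isomorphic to the ball around each of its copies. So the algorithm's outputs on $I$ are well defined, and its expected cost on the lift is $Q$ times that on $I$. Applying the guarantee to the lift and averaging over $I$, we get
$$\mathbb E[\text{cost on }I_\lambda]\le\alpha\,dN\sum_j\lambda_jb_j .\tag{5}$$

*The cost is at least that of independent rounding.* Fix a labeling $a$, with empirical distributions $\hat g$. The sum $\sum_{c\in I_\lambda}\min\{\phi_c(a),M\}$ has at most $mdN$ independent terms in $[0,M]$. By Lemma 6, its mean is at least $dN(\sum_j\lambda_jv_j(\hat g)-Mq^f\xi)$. It falls more than $\xi dN$ below its mean with probability at most $\exp(-2\xi^2dN/(mM^2))$.

By the choice of $d$, with probability $1-o(1)$ this happens for none of the $q^{|T|N}$ labelings. In particular it does not happen for the algorithm's output. By Lemma 7, that output has $\hat g=g_\lambda+o(1)$ with probability $1-o(1)$. Together with (5), we obtain, uniformly in $\lambda$,
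$$\sum_j\lambda_ju_j(\lambda)\le\frac1{2M}+o(1),\qquad\text{where }u_j(\lambda)=v_j(g_\lambda)-\alpha b_j .\tag{6}$$

*The fixed point.* Map $\lambda$ to the Euclidean projection of $\lambda+u(\lambda)$ onto the simplex. This map is continuous, so by Brouwer's theorem it has a fixed point $\lambda^*$. The projection property gives $\langle u(\lambda^*),\lambda-\lambda^*\rangle\le0$ for every $\lambda$ in the simplex. Hence $\max_ju_j(\lambda^*)=\sum_j\lambda_j^*u_j(\lambda^*)$. For large $n$, (6) now contradicts (4) at $g=g_{\lambda^*}$. ◀

### 5.2 The Second Gap for Covering

► **Theorem 18.** *For a covering problem and $1\le\alpha<\sigma$, an $\alpha$-approximation on unit-weight instances needs $\Omega\big(\min\{\log\Delta/\log\log\Delta,\ \sqrt{\log n/\log\log n}\}\big)$ rounds.*

Scale so that $\max D=1$. Pick a relation $R$ that has no tuple $a\le\alpha\ell$, where $\ell=\ell^R$. Its arity $r$ is at least 2. Our instances use only $R$, and each variable occurs in a single position, its *role*.

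A variable of role $i$ is *cheap* if its output is at most $\alpha\ell_i$. A constraint whose variables are all cheap is violated. Choose $\kappa\in(0,1]$ so that, for all $i$, every label above $\alpha\ell_i$ is at least $\alpha\ell_i+\kappa$. Let $\zeta=\kappa/(2\alpha+2\kappa)$.

Apply Lemma 6 to the pattern with one kind on $r$ distinct types, with $\xi<(\zeta/2)^r$, and let $\Delta_0$ be its degree bound. Given a large $t$, set $k=t+1$, and fix an integer $\beta=O(t)$ with $\beta\ge\max\{\Delta_0,\,4\alpha rk/\kappa\}$.

**Classes.** A *variable class* is a word $\omega=i_0(j_1,i_1)\cdots(j_m,i_m)$ with roles $i_h\in[r]$ and levels $j_h\in[k]$, subject to $i_h\ne i_{h-1}$ and $j_h\ne j_{h-1}+1$. It has role $i_m$ and length $m$. For each level $j$ that may be appended to $\omega$, there is a *constraint class* $[\omega,j]$. Its member in position $i_m$ has class $\omega$, and its member in each other position $i$ has class $\omega(j,i)$.

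A variable of class $\omega$ lies in $\beta^j$ constraints of each class $[\omega,j]$. If $m\ge1$, it also lies in $\beta^{j_m+1}$ constraints of class $[\omega^-,j_m]$, where $\omega^-$ omits the last pair. We call the group of size $\beta^j$ the $j$-th *bundle* of the variable. Thus the bundles are numbered $1,\dots,k$, with an extra bundle $k+1$ when $j_m=k$. These rules define an infinite tree $\mathcal T_\omega$ rooted at a variable of class $\omega$.

► **Claim 19.** *For roles $i\ne i'$, the trees $\mathcal T_i$ and $\mathcal T_{i'(1,i)}$ are isomorphic up to depth $2t$, with positions preserved.*

**Proof.** For $0\le s\le t$, let $\mathrm{sig}_s(\omega)=i_h(j_{h+1},i_{h+1})\cdots(j_m,i_m)$, where $h$ is largest such that $j_1,\dots,j_h\le k-s$. The signature $\mathrm{sig}_{s+1}$ determines $\mathrm{sig}_s$. We first show that $\mathrm{sig}_{s+1}(\omega)$ also determines which bundles $\omega$ has, and the $\mathrm{sig}_s$ of each member of each bundle.

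Suppose that $\mathrm{sig}_{s+1}(\omega)$ is a bare role $i_m$. Then all levels of $\omega$ are below $k-s$, and its bundles are $1,\dots,k$. In a bundle $j\le k-s$, all members have all levels at most $k-s$, so their signatures are their positions. A bundle $j>k-s$ has class $[\omega,j]$, and its members have the signatures $i_m$ and $i_m(j,i)$.

Otherwise the signature contains the last pair of $\omega$, which determines the bundles. The other members arise by appending a pair, deleting the last pair, or changing the last role. Each of these operations acts in the same way on $\mathrm{sig}_{s+1}$. This proves the assertion.

Both roots have $\mathrm{sig}_t=i$. We match the trees from the top. We maintain that matched variables at depth $2h$ have equal $\mathrm{sig}_{t-h}$, and that their parent constraints have equal tuples of $\mathrm{sig}_{t-h}$. For $h<t$, the constraints at two matched variables have the same multiset of $\mathrm{sig}_{t-h-1}$-tuples, by the assertion. This remains true after removing the two parent constraints. So the matching extends to depth $2h+2$. ◀

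**Proof of Theorem 18.** Suppose that a $t$-round $\alpha$-approximation exists for $\Delta\ge t^{c_2t}$ and $n\ge t^{c_2t^2}$, where $c_2$ is a large constant. Let $p_i$ be the probability that a variable is cheap when its radius-$t$ ball is that of the root of $\mathcal T_i$.

*Every role is often cheap.* Take the classes that start with $i$ and have length $m\le t+1$, with $\beta^{t+1-m}$ variables in each. For $m\le t$, create $\beta^{t+1-m+j}$ constraints of class $[\omega,j]$. Fill each position using all variables of the appropriate class equally often. This realizes all bundles of the classes of length at most $t$. The size and the maximum degree $\Delta'$ of this network are $t^{O(t)}$.

Next we remove short cycles. By [9], there is a $\Delta'$-regular bipartite graph $Z$ of girth above $2t+1$ with $(\Delta')^{O(t)}$ vertices. Properly color the edges of the network and of $Z$ with $\Delta'$ colors. Join $(u,z)$ to $(u',z')$ when $uu'$ and $zz'$ are edges of the same color. This gives a lift of size $t^{O(t^2)}$ whose girth is at least that of $Z$.

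Label the class $i$ with $\ell_i$, and all other classes with $1$. This is feasible, since $R$ is upward closed. Its cost per variable of class $i$ is at most
$$\ell_i+\sum_{m\ge1}(rk/\beta)^m\le\ell_i+\kappa/(2\alpha).$$
The guarantee gives $(1-p_i)(\alpha\ell_i+\kappa)\le\alpha\ell_i+\kappa/2$. Hence $p_i\ge\zeta$.

*This violates a constraint.* Take the blow-up $H$ fixed above, with $N=2^{c_3t}$ for a large constant $c_3$. Its girth exceeds $2t+1$. Give all its constraints the class $[1,1]$, so that its variables have the classes $1$ and $1(1,i)$. Since $\beta\ge\Delta_0$, no bundle is overfull. Complete the bundles by attaching disjoint trees of depth $2t$ that follow the class rules.

By Claim 19, each variable of $H$ of role $i$ is cheap with probability $p_i\ge\zeta$. Apply Lemma 7 with $b'\le(r\Delta_0)^{2t}$ and $b=t^{O(t^2)}$. For large $c_3$ and $c_2$, with probability at least $1/2$, a fraction at least $\zeta/2$ of every type is cheap. Since $\xi<(\zeta/2)^r$, some constraint of $H$ then has only cheap variables. So the algorithm fails on a feasible instance, a contradiction. ◀

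### 5.3 Languages That Are Not Gluable

► **Theorem 20.** *If $\Gamma$ has pins and is not gluable, then every constant ratio needs $\Omega(n)$ rounds, on instances of constant degree with weights $O(n)$.*

**Proof.** Suppose that an $\alpha$-approximation runs in $t$ rounds, and put $L=2t+3$. For each layer $j\in\{0,\dots,L\}$ and all labels $a,b$, create a *cloud* $(j,a,b)$ of $qf$ variables.

For each $\phi\in\Gamma$, each $R\in\{\mathrm{Fin}(\phi),\mathrm{Zero}(\phi)\}$, all tuples $a,b\in R$, and each smooth $j$, apply $\phi$ to every tuple of distinct variables from the clouds $(j_i,a_i,b_i)$. Use weight $1$ for $\mathrm{Fin}(\phi)$ and weight $W$ for $\mathrm{Zero}(\phi)$.

Form $I_1$ by adding pins of weight $W$ that ask each cloud $(0,a,b)$ to take the label $a$. Form $I_2$ by instead pinning each cloud $(L,a,b)$ to $b$. Both instances have constant degree and $O(L)$ nodes. Unless $t=\Omega(n)$, they have at most $n$ nodes.

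The two projections show that both optima are $O(L)$, independently of $W$. So for a suitable $W=O(L)$, the algorithm pays for a constraint of weight $W$ with probability at most $1/3$ on each instance. Run it on both with the same identifiers and random bits on the common nodes. For some outcome, both runs are feasible and neither pays for such a constraint.

The two outputs agree on layers $t+1$ and $t+2$, which see no pins. Use the first output up to layer $t+1$, and the second from layer $t+2$ on. The combined labeling satisfies every relation $R$ above and both sets of pins.

Let $h_j(a,b)$ be a most frequent label in the cloud $(j,a,b)$. At least $f$ variables of the cloud carry it. So each condition of Definition 4 is imposed by some constraint on variables carrying these labels. Thus $\Gamma$ is gluable, a contradiction. ◀

## 6 Proofs of the Main Results

**Proof of Theorem 1.** For constant $\Delta$, Claim 10 achieves ratio $A$ in constant time. Theorem 17 therefore implies $\rho(\Gamma)\le A$.

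GEN takes $O(\log\Delta)$ rounds. Since $x'$ is rational, each $\bar\phi_c(x')$ is attained by a rational distribution, which is a test. Scopes consist of distinct variables, so Step 4 has expected cost at most $(\rho(\Gamma)+\varepsilon)\,\mathrm{lp}(x')$. Claim 14 with small $\varepsilon$ proves part 1.

Part 2 follows from Claim 15 and Theorem 17. Part 3 follows from Theorem 20, since each component can be solved exactly in $O(n)$ rounds. ◀

**Proof of Theorem 2.** View the problem as a language $\Gamma$, with a $0/\infty$ function for each relation and the unary function $a\mapsto a$. It is gluable, with $L=2$ and $h_1=\max$.

We check that $\rho(\Gamma)=\rho$. If $\alpha\ge\rho$, then mapping $x$ to the largest label at most $\alpha$ times the mean of $x$ is an $\alpha$-rounding. Conversely, let $g$ be an $\alpha$-rounding, and let $p$ be the mean of a rational distribution $\mu$ on $R$. Let $a_i$ be the least label in the support of $g(\mu_i)$. The unary tests give $a\le\alpha p$, and the test of $\mu$ gives $a\in R$. Such points $p$ are dense in $\mathrm{conv}(R)$, and the condition on $p$ is closed. So $\alpha\ge\rho$. Part 3 now follows from Theorem 1.

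For part 1, variable $v$ computes the largest value $\ell^R_i$ over its occurrences. Call it $\ell_v$, with $\ell_v=\min D$ if there are none. It outputs the largest label at most $\sigma\ell_v$. This is feasible by the definition of $\sigma$, and every feasible labeling is at least $\ell_v$ at $v$.

For part 2, COV makes a constant number of calls to Lemma 8, each with degree at most $2^f\Delta$. Claim 16 gives the ratio, and Theorem 18 gives the lower bound. Each constraint simulates at most $2^f$ hyperedges. For integer weights, all transmitted numbers are rationals whose numerators and denominators are polynomial in $\Delta W$. No step uses identifiers. ◀

**Proof of Corollary 3.** Let $D=[f]\times\{0,1\}$, with unary cost $(i,b)\mapsto b$. Add the hard relation consisting of the tuples $((1,b_1),\dots,(f,b_f))$ with some $b_i=1$. Its feasible instances are weighted $f$-partite vertex cover instances in which the parts are known.

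Let $\mu$ be uniform on the tuples with exactly one $1$. An $\alpha$-rounding with $\alpha<f$ sets each $b_i=1$ with probability at most $\alpha/f<1$. It thus violates the relation with positive probability, which is impossible. So $\rho(\Gamma)\ge f$, and Theorem 17 applies, with bounded integer vertex weights.

To remove the weights, replace a vertex of weight $w$ by $w$ twins, and each hyperedge by all combinations of twins. Select an original vertex when all its twins are selected. This local reduction preserves the optimum, does not increase the cost of a cover, and changes size and degree by constant factors. ◀

## 7 Discussion

The primal-dual algorithm for bounded-frequency set cover has a general role. Among languages with pins, every one that admits a constant ratio in $o(n)$ rounds admits a constant ratio through a single call to it, in $O(\log\Delta/\log\log\Delta)$ rounds. For covering problems, a constant number of calls comes within $1+\varepsilon$ of every ratio achievable in $o(\log n)$ rounds.

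Private randomness is essential to the value of the threshold. On a 2-colored graph, take a fractional vertex cover $x$ and one shared uniform $\theta\in[0,1]$. Selecting the vertices with $x_v\ge\theta$ on one side and $x_v\ge1-\theta$ on the other rounds it without loss in expectation.

Several questions remain open. We do not know whether the $O(\log\Delta)$ bound of Theorem 1 can always be lowered to $O(\log\Delta/\log\log\Delta)$, or whether $\rho(\Gamma)$ is computable in general. We also do not classify the boundary ratio $\alpha=\rho$, or the languages that are not gluable and lack pins.
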